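# How Many Users Does Faded Wideband Sensing Need? Effective Interference and the Value of User Positions

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study how many secondary users must cooperate to find the occupied bands among $N$ when each takes $M\ge2$ noisy measurements with random $\pm1$ sequences. For $K$ bands of equal received power and $M$ well below $K$, the known answer is of order $(K/M)^2\log N$. We show that path loss changes this law. We consider a square of $K\le N/8$ unit cells with at most one active primary user per cell, a path-loss exponent above 2, and uniformly placed secondary users. We require error probability $1/N$ under worst-case subgaussian fading that is independent across users. First, when the secondary users' positions are known, $M\le K$, and the network is interference-limited, order $(K/M)\log N$ users are necessary and sufficient. The decoder runs in polynomial time and needs no primary user's position. Second, at a fixed noise level, if positions are known only to within one of $Q\le K$ equal tiles, the number of users lies between $C^{-M}(K^2/Q)\log(N/K)$ and $C(e^{-cM}K^2/Q+K)\log N$. Without positions, the count is thus quadratic in $K$ for fixed $M$, but falls exponentially in $M$. The first result rests on a recovery criterion for arbitrary user-by-band power profiles, which has a matching converse under a doubling condition.**

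***Index Terms*—Cooperative spectrum sensing; distributed compressive sampling; path loss; near–far problem; support recovery.**

## I. Introduction

Dynamic spectrum access requires secondary users (SUs) to learn quickly which bands of a wide spectrum are held by primary users (PUs). Compressive sampling (CS) lowers the sampling rate needed for wideband spectrum sensing (WSS), but every measurement takes one hardware branch [2], and practical receivers have few branches [3].

Khalfi, Elmaghbub and Hamdaoui [1], building on [4], proposed to compensate with cooperation. They argued that under fading any $M>1$ branches suffice as the number $J$ of SUs tends to infinity. Their simulations also suggested that a few close-by SUs can replace many scattered ones. Three questions remain:

- *Unequal powers:* Each SU receives a few PUs strongly and the rest faintly. Which patterns of received power allow recovery?
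- *Number of users:* With equal powers, $J$ must grow quadratically in the number of occupied bands [5]. Does a physical network pay this price?
- *User closeness:* How much is gained by knowing which SUs are near each other?

This paper answers these questions in the models of Section II. Its contributions are:

- We give a polynomial-time decoder and a recovery criterion for every known power profile, with no restriction on the dynamic range. A converse matches the criterion up to constants under a doubling condition (Theorem 1).
- We determine the order of $J$ in a planar network with known SU positions. When the network is interference-limited and $M\le K$, the optimal total number of measurements is $JM\asymp K\log N$. This is the familiar budget of one centralized CS receiver (Theorem 2).
- We quantify the value of the positions. For fixed $M$ and noise level, and $N\ge K^{1.01}$, the optimal $J$ is of order $(K^2/Q)\log N$ when positions are resolved into $Q\le K$ tiles. Even with no positions, $M$ of order $\log K$ brings $J$ down to $O(K\log N)$ (Theorem 3).

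Section II gives the model, and Section III reviews earlier guarantees. Section IV presents the decoders and the main theorems. Section V proves the lower bounds, and Section VI concludes.

## II. Wideband Spectrum Sensing Model

There are $N\ge2$ bands, and $\Omega$ is the set of occupied ones. SU $j\in\{1,\dots,J\}$ reports

$$y_j=\sum_{n\in\Omega}x_{jn}\psi_{jn}+\eta_j\in\mathbb R^M,\qquad x_{jn}=\sqrt{p_{jn}}\,g_{jn}.\tag{1}$$

The columns $\psi_{jn}$ of the sensing matrix $\Psi_j$ are independent and uniform on $\{\pm1\}^M$, with $M\ge2$. They are known to the fusion center. The noises $\eta_j\sim\mathcal N(0,\sigma_j^2I)$ are independent, with $\sigma_j>0$. The *power profile* $p_{jn}\ge0$ is the mean power that SU $j$ receives on band $n$ when that band is occupied. The column weights of [1] can be absorbed into it.

The factor $g_{jn}$ combines the PU's symbol with small-scale fading. We call the fading *admissible* if

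$$\mathbb Eg_{jn}^2=1,\qquad \mathbb Ee^{g_{jn}^2/8}\le2,$$

and the vectors $(g_{jn})_n$ are independent across $j$ and of everything else. This covers Gaussian $g_{jn}$ (Rayleigh fading), random signs, and Rayleigh links that are blocked with probability $1/2$. The decoder does not know the fading law. Admissibility and the Paley–Zygmund inequality give

$$\mathbb Eg_{jn}^4\le128,\qquad \mathbb P(g_{jn}^2\ge1/2)\ge1/512.\tag{2}$$

In the *planar model*, a square is divided into $K$ unit cells, with $\sqrt K$ an integer and $N\ge8K$. The PU of band $n\in\Omega$ is at $z_n$, and each cell holds at most one active PU. Thus $|\Omega|$ is unknown and at most $K$. The SU positions $u_j$ are independent and uniform on the square, $\sigma_j=\sigma\le1$, and

$$p_{jn}=p_n(u_j)=(1+\|u_j-z_n\|)^{-\alpha},\qquad\alpha>2.$$

Summing over cells gives, for every $u$ and $a\ge1$,

$$\sum_{n\in\Omega:\,1+\|u-z_n\|\ge a}p_n(u)\le Ca^{2-\alpha},\qquad \int_{\mathbb R^2}p_n(u)\,du\le C.\tag{3}$$

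The decoder knows $K$, $\alpha$ and $\sigma$, but not the $z_n$. Given a level of knowledge of the SU positions, $J^*$ is the least $J$ for which some decoder returns $\Omega$ with probability at least $1-1/N$. This must hold for every $\Omega$, every placement of the PUs, and every admissible fading.

The positive constants $c,C$ may change from line to line. They are absolute in Theorem 1, depend on $\alpha$ in Theorem 2, and depend on $\alpha$ and $\sigma$ in Theorem 3.

## III. Cooperative CS-Based Sensing: Known Guarantees and Their Limitations

### A. Known Guarantees

Baron et al. [4] introduced the common-support model with a different matrix at each sensor, together with correlation-based and greedy decoders. Park, Yu and Lee [7] gave information-theoretic bounds for it.

The closest quantitative results are due to Ramesh, Murthy and Tyagi. For $K$ Gaussian signals of equal variance, Gaussian matrices and $(\log K)^2\le M<K/2$, they proved that $J\asymp(K/M)^2\log(K(N-K))$ is necessary and sufficient [5]. Their upper bound also covers $\pm1$ matrices. In [6] they treated deterministic amplitudes in $[x_{\min},x_{\max}]$, with $M$ at least of order $\log N$, at the cost of a factor $(x_{\max}/x_{\min})^4$.

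Positions and path-loss models have been used in spectrum sensing algorithms, for instance in [8]–[10]. In multi-cell activity detection, Wang et al. [11] showed that a path-loss exponent above 2 keeps inter-cell interference from limiting identifiability. They assume known large-scale gains and let the number of antennas tend to infinity.

### B. Challenges under Fading

- **Challenge 1: Dynamic range.** In the planar model, $x_{\max}/x_{\min}$ is a power of $K$. The guarantee of [6] is then far worse than quadratic.
- **Challenge 2: Masking.** A PU that hides other bands at one SU may itself be detectable only through other SUs, where it is hidden in turn. A greedy decoder must be shown not to stall.
- **Challenge 3: Hidden geometry.** Without SU positions, each report is a mixture over locations. A lower bound must cover decoders that try to infer the geometry from the data.

## IV. The Proposed WSS Technique

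### A. The Proposed Spectrum Recovery Approach

The decoder takes a *floor* $\lambda_j>0$ for each SU, weights $w_{jn}\in[0,1]$, and a target error probability $\delta\in(0,1)$. Put

$$W_n=\sum_jw_{jn}^2,\qquad\Lambda=C_0\log(N/\delta).$$

The absolute constants $C_0$ and $\theta$ are fixed in the proof below.

> **Algorithm 1: Occupancy recovery with selective nulling**
>
> 1. Draw independent $\zeta_j\sim\mathcal N(0,I_M)$. Set $\tilde y_j=y_j/\sqrt{M\lambda_j}+\zeta_j$ and $T=\emptyset$.
> 2. Let $r_j$ be the component of $\tilde y_j$ orthogonal to $\{\psi_{jk}:k\in T,\ w_{jk}=1\}$. Set $v_j=r_j/\|r_j\|$, or a fixed unit vector if $r_j=0$.
> 3. For $n\notin T$, compute $Z_{jn}=\langle\psi_{jn},v_j\rangle^2-1$ and $S_n(T)=\sum_jw_{jn}Z_{jn}$.
> 4. If some $n\notin T$ has $S_n(T)\ge\theta\max\{W_n,\Lambda\}$, add the smallest such $n$ to $T$ and go to step 2. Otherwise return $T$.

The running time is $O(JMN^2)$. The algorithm descends from the simultaneous pursuit of [1], [4], and its nulling step is the decorrelator of multiuser detection [13]. Its main feature is that a detected band is nulled only at the SUs where it is strong. The number of detected bands can therefore far exceed $M$.

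### B. Correctness for Arbitrary Power Profiles

Define the *load* of SU $j$ at level $\lambda$ by

$$\ell_j(\lambda)=\frac{\sigma_j^2}{\lambda}+\sum_{k\in\Omega}\min\Big\{1,\frac{p_{jk}}{\lambda}\Big\}.$$

It decreases continuously and strictly from $\infty$ to $0$. Let $\lambda_j(\mu)$ solve $\ell_j(\lambda)=\mu$. A strong band costs one dimension, and a weak band costs a fraction of one. Up to constants, this is the effective-interference accounting of Tse and Hanly [12]. Define the *evidence* for band $n$ by

$$\mathcal E_n(\mu)=\sum_{j=1}^J\min\Big\{1,\frac{p_{jn}}{\lambda_j(\mu)}\Big\}^2 .$$

**Theorem 1.** *Consider any power profile and any $M\ge2$.*

*(a) Suppose $\lambda_j\ge\lambda_j(cM)$ for all $j$, and let $w_{jn}=\min\{1,p_{jn}/\lambda_j\}$. If $W_n\ge\Lambda$ for all $n\in\Omega$, then under every admissible fading Algorithm 1 returns $\Omega$ with probability at least $1-\delta$.*

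*(b) For each $n\in\Omega$ there is an admissible fading under which every decoder, even one that knows the profile, errs on $\Omega$ or on $\Omega\setminus\{n\}$ with probability at least*

$$\frac14\exp\Big(-6\sum_{i\ge0}e^{-i}\,\mathcal E_n\big(C(M+i)\big)\Big).$$

*Remark 1.* With the smallest allowed floors, $W_n=\mathcal E_n(cM)$. Suppose the doubling condition $\mathcal E_n(2\mu)\le D\,\mathcal E_n(\mu)$ holds for $\mu\ge cM$. Then the series in (b) is at most $C_D\,\mathcal E_n(cM)$. So for $\delta\le\min\{1/N,1/8\}$, the condition

$$\min_{n\in\Omega}\mathcal E_n(cM)\gtrsim\log(1/\delta)$$

is necessary and sufficient up to constants. For $K$ bands of equal power $p$ and equal noise levels, $\mathcal E_n(\mu)=J\min\{1,\mu/(K+\sigma^2/p)\}^2$. This gives the quadratic law of [5] for all $M\ge2$.

*Remark 2.* The floors play the role of an upper bound on the sparsity. The proof shows that vacant bands are rejected whatever the floors are. When the occupancy level is unknown, several choices can therefore be tried and their outputs merged.

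Part (b) is proved in Section V-A. We derive part (a) from a more flexible statement, in which the weights need not match the profile. Put $s_{jn}=p_{jn}/\lambda_j$ for $n\in\Omega$, and $s_{jn}=0$ otherwise.

**Proposition 1.** *There is an absolute $\varepsilon>0$ with the following property. Let $\mathcal A\subseteq\mathcal B\subseteq\Omega$ and $H_j=\{n\in\mathcal A:w_{jn}=1\}$. Assume that*

- *(C1) for $n\in\mathcal A$: $W_n\ge\Lambda$, and $s_{jn}\ge w_{jn}$ for all $j$;*
- *(C2) for $n\notin\mathcal B$: $s_{jn}\le\varepsilon w_{jn}$ for all $j$;*
- *(C3) for all $j$: $\ \sigma_j^2/\lambda_j+\sum_{n\in\mathcal B}w_{jn}+\sum_{n\notin H_j}s_{jn}\le\varepsilon M$.*

*Then, under every admissible fading, the output of Algorithm 1 satisfies $\mathcal A\subseteq T\subseteq\mathcal B$ with probability at least $1-\delta$.*

For Theorem 1(a), take $\mathcal A=\mathcal B=\Omega$ and $c=\varepsilon/2$. Conditions (C1) and (C2) are immediate, and the left side of (C3) is at most $2\ell_j(\lambda_j)$.

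The proof of Proposition 1 uses two lemmas. For a unit vector $v$ and $m\in\mathbb R^M$, let

$$q(v,m)=\langle v,m\rangle^2-\sum_iv_i^2m_i^2.$$

**Lemma 1.** *Let $\psi$ have independent $\pm1$ entries with mean vector $m$, and let $Z=\langle\psi,v\rangle^2-1$. Then, for an absolute $C_1$,*

$$\mathbb Ee^{\beta Z}\le e^{2\beta\|m\|^2+2\beta^2}\qquad(0\le\beta\le1/4),\tag{4}$$

$$\mathbb Ee^{-\beta Z}\le e^{-\beta\min\{q(v,m),1\}+C_1\beta^2}\qquad(\beta\ge0).\tag{5}$$

*Proof.* Write $\langle\psi,v\rangle=b+\xi$ with $b=\langle m,v\rangle$. By symmetry assume $b\ge0$. We have $\mathbb EZ=q(v,m)$, and Hoeffding's lemma gives $\mathbb Ee^{h\xi}\le e^{h^2/2}$. With $G$ standard Gaussian,

$$\mathbb Ee^{\beta(b+\xi)^2}=\mathbb Ee^{\sqrt{2\beta}G(b+\xi)}\le\mathbb Ee^{\sqrt{2\beta}Gb+\beta G^2}=\frac{e^{\beta b^2/(1-2\beta)}}{\sqrt{1-2\beta}}.$$

This implies (4).

Any $F\ge0$ satisfies $\mathbb Ee^{-\beta F}\le\exp(-\beta\mathbb EF+\beta^2\mathbb EF^2/2)$. If $b\le2$, apply this to $F=(b+\xi)^2$. If $b>2$, apply it to $F=(2+\xi)_+^2\le(b+\xi)^2$, whose mean is at least 4. In both cases $\mathbb EF^2\le C$, and (5) follows. ∎

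The second lemma concerns one SU, whose index we drop. Put $t_n=x_n/\sqrt{M\lambda}$ for $n\in\Omega$ and $t_n=0$ otherwise, so that $Mt_n^2=s_ng_n^2$. Then

$$\tilde y=\zeta+\nu+\sum_{k\in H}t_k\psi_k,\qquad \nu=\frac{\eta}{\sqrt{M\lambda}}+\sum_{k\notin H}t_k\psi_k .$$

Let $L=\{k\in\mathcal B:w_k=1\}\supseteq H$, and let $P_L$ be the projection onto the span of the columns indexed by $L$. With $\tanh$ acting entrywise, define

$$m_n=\tanh\big(t_n(\zeta+t_n\psi_n)\big),\qquad X=\frac{\|\zeta\|^4-\sum_i\zeta_i^4}{M\|\zeta\|^2},\qquad \tau(T)^2=\sum_{k\in H\setminus T}t_k^2 .$$

Each entry satisfies $|m_{n,i}|\le|t_n|(|\zeta_i|+1)$. Hence

$$\|m_n\|^2\le\min\big\{M,\ 2s_ng_n^2(1+\|\zeta\|^2/M)\big\},\qquad\mathbb E\|m_n\|^4\le Cs_n^2.\tag{6}$$

For parameters $R\ge1$ and $\rho\in(0,1)$, call the SU *good* if all of the following hold:

- (G1) The singular values of $(\psi_k)_{k\in L}$ lie in $[\sqrt M/2,\,2\sqrt M]$.
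- (G2) $\|\nu\|\le\rho\sqrt M/8$, $\ \|P_L\zeta\|\le\rho\sqrt M/8$, and $\sum_{k\notin H}t_k^2\le\rho^2$.
- (G3) $X\ge1/R$ and $\sum_i\zeta_i^4\le R^2M$.

Condition (G3) implies $M/R\le\|\zeta\|^2\le RM$.

**Lemma 2.** *Let $\rho$ be small enough in terms of $R$. There is $\kappa=\kappa(R,\rho)>0$ such that, at a good SU and for every $T\subseteq\mathcal B$:*

*(i) if $\tau(T)>\rho$, then $\sum_{k\in H\setminus T}\langle\psi_k,v\rangle^2\ge\kappa M$;*

*(ii) if $\tau(T)\le\rho$, then $q(v,m_n)\ge s_ng_n^2X/2$ for every $n\notin T$.*

*Proof.* Let $\Pi$ project onto the span of the columns indexed by $T\cap L$. Put $f=\sum_{k\in H\setminus T}t_k\psi_k$ and $f'=(I-\Pi)f$. Then $r=(I-\Pi)(\zeta+\nu+f)$.

(i) The vector $f'$ is a combination of the columns in $L$, with coefficient $t_k$ on each $k\in H\setminus T$. By (G1), $\|f'\|\ge\tau\sqrt M/2>\rho\sqrt M/2$. By (G2),

$$\langle f,r\rangle=\|f'\|^2+\langle f',\zeta+\nu\rangle\ge\|f'\|^2/2 .$$

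Also $\|r\|\le(\sqrt R+1)\sqrt M+\|f'\|\le C_2\|f'\|$, where $C_2=1+2(\sqrt R+1)/\rho$. Hence $\langle f,v\rangle\ge\tau\sqrt M/(4C_2)$. Cauchy–Schwarz gives the claim with $\kappa=(4C_2)^{-2}$.

(ii) By (G1) and (G2), $\|r-\zeta\|\le\|\Pi\zeta\|+\|\nu\|+\|f\|\le3\rho\sqrt M$. Therefore

$$\big\|v-\zeta/\|\zeta\|\big\|\le6\rho\sqrt R.$$

For $n\notin T$ we have $|t_n|\le\rho$, and we may assume $t_n\ne0$. Since $\tanh$ is 1-Lipschitz and $|\tanh z-z|\le z^2$, we get $|m_{n,i}-t_n\zeta_i|\le t_n^2(1+\zeta_i^2)$. So $\tilde m=m_n/(t_n\sqrt M)$ satisfies

$$\|\tilde m-\zeta/\sqrt M\|\le\rho(1+R).$$

For unit $v$ and $\|m\|\le\sqrt R+1$, the function $q$ is $CR$-Lipschitz in each argument, uniformly in $M$. Moreover $q(\zeta/\|\zeta\|,\zeta/\sqrt M)=X$. Hence $q(v,\tilde m)\ge X-CR^2\rho\ge X/2$ for small $\rho$. Finally, $q(v,m_n)=Mt_n^2\,q(v,\tilde m)$. ∎

*Proof of Proposition 1.*

*Step 1: Choice of constants.* For each $M\ge2$, $X>0$ almost surely, and $X\to1$ in probability as $M\to\infty$. So (G3) fails with probability at most some $\omega(R)$, where $\omega(R)\to0$ as $R\to\infty$, uniformly in $M$.

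By (C3), each of $\mathbb E\|\nu\|^2$, $\mathbb E\|P_L\zeta\|^2$ and $M\,\mathbb E\sum_{k\notin H}t_k^2$ is at most $\varepsilon M$. So (G2) fails with probability at most $C\varepsilon/\rho^2$.

Condition (G1) is void if $L$ is empty. Otherwise $1\le|L|\le\varepsilon M$. The singular values of an $M\times|L|$ random sign matrix lie within $C\sqrt{|L|}+h$ of $\sqrt M$, except with probability $2e^{-ch^2}$ [15, Thm. 5.39]. So (G1) fails with probability at most $2e^{-c/\varepsilon}$ when $\varepsilon$ is small.

Thus the probability $\pi$ that an SU is not good can be made smaller than any absolute constant, by choosing $R$, then $\rho$, then $\varepsilon$. We also require $\varepsilon\le\min\{\kappa/2,1/64\}$.

For $n\in\mathcal A$ define the following variable, which does not depend on $T$:

$$Y_{jn}=\begin{cases}\min\{1,\ s_{jn}g_{jn}^2X_j/2\},&j\text{ good},\\-\min\{1,\|m_{jn}\|^2\},&j\text{ not good and }n\notin H_j,\\-1,&j\text{ not good and }n\in H_j.\end{cases}$$

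There is an absolute $x_0>0$ with $\mathbb P(X\ge x_0)\ge1/2$ for all $M$. If $\pi\le1/2048$, then (2) gives $\mathbb EY_+\ge c_0\min\{1,s\}$ with $c_0\in(0,1)$ absolute. By (6), Cauchy–Schwarz, and the fact that $s\ge1$ on $H$,

$$\mathbb EY_-\le C\sqrt\pi\min\{1,s\}.$$

We take $\pi$ so small that this is at most $(c_0/8)\min\{1,s\}$, and we set $\theta=c_0/16$.

Since $e^{-wY}\le1-wY_+/2+2wY_-$, condition (C1) gives $\mathbb Ee^{-w_{jn}Y_{jn}}\le e^{-4\theta w_{jn}^2}$. The SUs are independent, so except with probability $Ne^{-\theta\Lambda}$,

$$\sum_jw_{jn}Y_{jn}\ge3\theta W_n\qquad\text{for all }n\in\mathcal A.\tag{7}$$

*Step 2: Deleting one column.* Comparing a greedy run with a run on fewer columns is a device of Tropp and Gilbert [14]. We apply it to occupied bands as well as vacant ones.

The *$n$-deleted run* is Algorithm 1 on the same $\tilde y_j$, with band $n$ never examined. It has at most $N$ states. It agrees with the true run until the true run accepts $n$, and throughout if that never happens.

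Let $\mathcal F_n$ be generated by all the $\tilde y_j$, $\eta_j$ and $g_{jk}$, and by all the columns $\psi_{jk}$ with $k\ne n$. The $n$-deleted run is $\mathcal F_n$-measurable, and so is $\zeta_j+t_{jn}\psi_{jn}$. By Bayes' rule, given $\mathcal F_n$, the entries of all the $\psi_{jn}$ are independent, and $\psi_{jn}$ has mean $m_{jn}$. So Lemma 1 applies conditionally at every state of the $n$-deleted run.

*Step 3: No band outside $\mathcal B$ is accepted.* Let $n\notin\mathcal B$ and $0\le\beta\le1/5$. Then $s\le\varepsilon\le1/64$. By (6) and the bound $\mathbb P(\|\zeta\|^2>4M)\le e^{-0.8M}$,

$$\mathbb Ee^{4\beta\|m\|^2}\le\mathbb Ee^{8sg^2}+1\le3.$$

Using $e^z\le1+ze^z$, Cauchy–Schwarz and (6), we obtain $\mathbb Ee^{2\beta\|m\|^2}\le e^{C\beta s}$.

Let $T'$ be the $i$th state of the $n$-deleted run, or its final state if it stopped earlier. Put $h=\theta/8$, and apply (4) with $\beta=hw_{jn}$. The vectors $m_{jn}$ are independent across $j$, so (C2) yields

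$$\mathbb Ee^{hS_n(T')}\le e^{(C\varepsilon h+2h^2)W_n}\le e^{h\theta W_n/2},$$

after decreasing $\varepsilon$ if necessary. Hence $n$ passes the test at $T'$ with probability at most $e^{-\theta^2\Lambda/16}$. A union bound over $n$ and $i$ shows that the output lies in $\mathcal B$, except with probability $N^2e^{-\theta^2\Lambda/16}$.

*Step 4: The algorithm does not stall.* For $n\in\mathcal A$, evaluate all quantities at the final state $T^n$ of the $n$-deleted run. Define

$$F_{jn}=\begin{cases}Z_{jn},&\text{if }n\in H_j\text{ and }\tau_j(T^n)>\rho,\\ w_{jn}\min\{q(v_j,m_{jn}),1\},&\text{otherwise.}\end{cases}$$

Which case occurs is $\mathcal F_n$-measurable. Apply (5) with $\beta=\theta w_{jn}/(2C_1)$ to the SUs in the second case. Except with probability $Ne^{-\theta^2\Lambda/(4C_1)}$, this gives

$$S_n(T^n)\ge\sum_jF_{jn}-\theta W_n\qquad\text{for all }n\in\mathcal A.\tag{8}$$

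For large $C_0$, the three exceptional probabilities sum to at most $\delta$. Assume that none of these events occurs. Let $T\subseteq\mathcal B$ be the output, and suppose that $U=\mathcal A\setminus T$ is nonempty. Then $T^n=T$ for all $n\in U$.

Call SU $j$ *masked* if it is good and $\tau_j(T)>\rho$. We claim that for $n\in U$,

$$F_{jn}\ge w_{jn}Y_{jn}+\mathbf 1\{j\text{ masked}\}\Big(\mathbf 1\{n\in H_j\}\langle\psi_{jn},v_j\rangle^2-2w_{jn}\Big).\tag{9}$$

There are three cases:

- If $j$ is not good, use $Z\ge-1$ and $q(v,m)\ge-\min\{1,\|m\|^2\}$.
- If $j$ is good and not masked, use Lemma 2(ii).
- If $j$ is masked, use $Y\le1$, together with $F_{jn}=Z_{jn}$ for $n\in H_j$ and $F_{jn}\ge-w_{jn}$ otherwise.

At a masked SU, Lemma 2(i) and (C3) show that the bracket in (9), summed over $n\in U$, is at least $(\kappa-2\varepsilon)M\ge0$. In words, the bands that cause the masking gain at least as much score as the masked bands lose. Summing (8) over $U$ and using (7) and (9),

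$$\sum_{n\in U}S_n(T)\ge2\theta\sum_{n\in U}W_n .$$

But the algorithm stopped, so $S_n(T)<\theta W_n$ for every $n\in U$. This is a contradiction. ∎

*Remark 3.* Theorem 1(a) needs only the moment bounds (2), because the exponential moment is used only for bands in $\Omega\setminus\mathcal B$. It therefore also covers Gaussian symbols over Rayleigh channels, as in [1].

In [1] the noise enters before the mixers and has covariance $N_0\Psi_j\Psi_j^T$. For $M\le N$, this matrix is at most $CNN_0I$ except with probability $2e^{-cN}$ per SU. The decoder can then add Gaussian noise to reach model (1) with $\sigma_j^2=CNN_0$.

### C. Exploiting User Closeness

We now turn to the planar model, in which the profile is unknown. Put

$$V=\min\{M,\ (M/\sigma^2)^{2/\alpha},\ K\}.$$

**Theorem 2.** *In the planar model with known SU positions, for all $M\ge2$,*

$$c\,\frac KV\log N\le J^*\le C\,\frac KV\log N .$$

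*The upper bound is attained in polynomial time. It uses only the tile containing each SU, in a partition into square tiles of area $\Theta(V)$. The lower bound holds even if the PU positions are known.*

In the interference-limited regime $\sigma^2\le M^{1-\alpha/2}$, with $M\le K$, this gives $J^*\asymp(K/M)\log N$. That is a factor $K/M$ below the equal-power law, which holds even without noise [5]. Each tile decodes by itself, from $O(\log N)$ SUs on average. Unlike in [1], close-by SUs need not receive similar signals.

*Proof of the upper bound.* Partition the square into equal tiles of side $a\ge1$, to be chosen below. In each tile, run Algorithm 1 on the SUs of that tile, with

$$w_{jn}=w,\qquad\lambda_j=(3a)^{-\alpha}/w,\qquad\delta=1/(2NK).$$

Return the union of the outputs.

Fix a tile and condition on the SU positions. For $n\in\Omega$ we have $s_{jn}=w(3a)^\alpha p_n(u_j)$. Define

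$$\mathcal A=\{n\in\Omega:\ 1+\|u-z_n\|\le3a\text{ for all }u\text{ in the tile}\},$$

$$\mathcal B=\{n\in\Omega:\ 1+\|u-z_n\|\le3a\varepsilon^{-1/\alpha}\text{ for some }u\text{ in the tile}\}.$$

Then $\mathcal A$ contains every band whose PU lies in the tile. Condition (C2) holds, as does $s_{jn}\ge w$ on $\mathcal A$, and $|\mathcal B|\le Ca^2$. Every $n\in\Omega\setminus\mathcal A$ has $1+\|u-z_n\|\ge a$ throughout the tile.

Let $c_1\in(0,1)$ be a small constant. We check (C3) in two cases.

- If $V\ge4/c_1^2$, take $w=1$ and $a\in[c_1\sqrt V/2,\ c_1\sqrt V]$. Then $H_j=\mathcal A$. By (3), the left side of (C3) is at most $C(\sigma^2a^\alpha+a^2)\le Cc_1^2M\le\varepsilon M$.
- Otherwise take $a=1$ and $w=c_1$. Then $H_j$ is empty. By (3), the left side of (C3) is at most $Cc_1\le\varepsilon$.

In both cases $a^2\ge cV$ and $w\ge c$. If $J\ge C(K/V)\log N$, Chernoff's bound shows that every tile holds at least $\Lambda/w^2$ SUs, except with probability $1/(2N)$. This completes (C1).

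By Proposition 1 and a union bound over the tiles, every tile returns only occupied bands, including all those whose PUs it contains. The total error probability is at most $1/N$. ∎

The lower bound is proved in Section V-B.

### D. Sensing with Coarse or No Positions

Suppose the square is split into $Q$ equal square tiles, where $1\le Q\le K$. The fusion center learns only the tile of each SU. The case $Q=1$, with no positions at all, is the setting of the main theorem of [1].

**Theorem 3.** *In the planar model with fixed $\sigma$, for all $M\ge2$,*

$$C^{-M}\,\frac{K^2}{Q}\log\frac NK\ \le\ J^*\ \le\ C\Big(e^{-cM}\frac{K^2}{Q}+K\Big)\log N .$$

*The upper bound is attained in polynomial time. The lower bound holds even at error probability $1/2$, and for any $Q$-valued function of position in place of the tile index. If only Rayleigh fading is allowed, it holds with $(CM)^{-M/2}$ in place of $C^{-M}$.*

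So path loss alone does not remove the quadratic dependence on $K$. It does, however, replace the gain $M^2$ of the equal-power model by a gain exponential in $M$. In the quadratic regime, one more branch is worth a constant number of position bits.

*Proof of the upper bound.* By adding noise we may assume $\sigma=1$. Let $D=K/Q$ be the tile area. We give a test for each band in each tile, and declare a band occupied if some tile does so.

Call an SU *near* band $n$ if it is within distance 1 of $z_n$. An SU in the tile of $z_n$ is near with probability at least $1/(4D)$. A near SU has $|x_n|\ge x_1:=2^{-(\alpha+1)/2}$ with probability at least $1/512$. Let $M_0$ be a large constant.

*Case $M\ge M_0$.* Say that a vector $\psi$ *hits* an SU if $|\langle\psi,y\rangle|\ge\vartheta\sqrt M\|y\|$. Give each SU an independent uniform decoy vector in $\{\pm1\}^M$. By Hoeffding's inequality, the decoy hits with conditional probability at most $\pi_0=2e^{-\vartheta^2M/2}$ given $y$. The column of a vacant band has the same hit probability as the decoy.

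Let $n$ be occupied, and write $y=x_n\psi_n+y'$. By (3), $\mathbb E\|y'\|^2=\mathbb E\langle y',\psi_n\rangle^2\le CM$. So at a near SU, with probability at least $1/1024$, we have $|x_n|\ge x_1$ and both $\|y'\|$ and $|\langle y',\psi_n\rangle|$ are at most $C'\sqrt M$. For large $M_0$, this event forces $\psi_n$ to hit when $\vartheta=x_1/(2x_1+2C')$.

Now take an SU at any position $u$. Condition on $y$, the fading and the other columns, and put $\chi=\eta+x_n\psi_n$. Relative to the uniform law, $\psi_n$ then has density

$$\psi\ \mapsto\ e^{x_n\langle\chi,\psi\rangle}\Big/\prod_i\cosh(x_n\chi_i).$$

Hitting is invariant under $\psi\mapsto-\psi$, and $\cosh\ge1$. So the conditional hit probability of $\psi_n$ is at least that of the decoy times $e^{-x_n^2\|\chi\|^2/2}$. It therefore falls short of the decoy's by at most $\pi_0x_n^2\|\chi\|^2/2$. The mean of this shortfall is at most $C\pi_0Mp_n(u)$.

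Average over $u$ in the tile of $z_n$, and use (3). The hit probability of $\psi_n$ exceeds that of the decoy by at least

$$\frac{1/1024-\pi_0}{4D}-\frac{C\pi_0M}{D}\ \ge\ \Delta:=\frac cD .$$

A tile with $J'$ SUs declares $n$ occupied if its columns score at least $J'\Delta/2$ more hits than the decoys. By Chernoff's bounds, a false alarm in any given tile, or a miss in the tile of $z_n$, has probability at most

$$2\exp\big(-cJ'\Delta^2/(\pi_0+\Delta)\big).$$

So $J'\ge C(\pi_0D^2+D)\log N$ suffices for a union bound over all bands and tiles.

*Case $M<M_0$.* Use the first two branches, and average $\psi_{n,1}\psi_{n,2}\,\mathrm{sgn}(y_1y_2)$ over the tile. The mean is zero for a vacant band.

For an occupied band, condition on the position and the fading. The two branches are then independent and identically distributed. So the conditional mean is

$$\big(\mathbb E[\psi_{n,1}\,\mathrm{sgn}\,y_1]\big)^2=\mathbb P(|y_1'|<|x_n|)^2\ge0.$$

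At a near SU, with probability at least $1/1024$, we have $|x_n|\ge x_1$ and $\sum_kx_k^2\le C$. The interference in $y_1'$ is then bounded with constant probability, and the unit noise makes $\mathbb P(|y_1'|<|x_n|)\ge c$. So the mean in the tile of $z_n$ is at least $c/D$. By Hoeffding's inequality, thresholding at half this value succeeds with $J'\ge CD^2\log N$.

In both cases, every tile has $J'\ge J/(2Q)$ except with probability $1/(2N)$. Since $QD^2=K^2/Q$ and $QD=K$, the stated bound follows. ∎

## V. Performance Limits

### A. Arbitrary Profiles: Proof of Theorem 1(b)

Let all the $g_{jk}$ be independent and standard Gaussian, except that $g_{jn}$ is $0$ or $\mathcal N(0,2)$ with equal probability. Put

$$\Sigma_j=\sigma_j^2I+\sum_{k\in\Omega\setminus\{n\}}p_{jk}\psi_{jk}\psi_{jk}^T,\qquad\gamma_j=p_{jn}\,\psi_{jn}^T\Sigma_j^{-1}\psi_{jn}.$$

The Bhattacharyya coefficient of $\mathcal N(0,\Sigma_j)$ and $\mathcal N(0,\Sigma_j+2p_{jn}\psi_{jn}\psi_{jn}^T)$ is $(1+2\gamma_j)^{1/4}(1+\gamma_j)^{-1/2}$. This is at least its own fourth power, which equals $1-\gamma_j^2/(1+\gamma_j)^2$.

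By concavity, the coefficient between the two laws of $(y_j,\Psi_j)$ is at least

$$1-\tfrac12\mathbb E\min\{1,\gamma_j^2\}\ \ge\ \exp(-\mathbb E\min\{1,\gamma_j^2\}).$$

Coefficients multiply over independent SUs. The larger of the two error probabilities is at least a quarter of the squared coefficient [17, Ch. 2]. It is therefore at least

$$\tfrac14\exp\Big(-2\sum_j\mathbb E\min\{1,\gamma_j^2\}\Big).\tag{10}$$

Fix $j$ and an integer $i\ge0$. Put $\mu_i=C(M+i)$, $\lambda=\lambda_j(\mu_i)$ and $b_k=\min\{1,p_{jk}/\lambda\}$. Then

$$\Sigma_j/\lambda\succeq(\mu_i-1)I+\sum_{k\in\Omega\setminus\{n\}}b_k(\psi_{jk}\psi_{jk}^T-I).$$

We have $b_k\le1$ and $\sum_kb_k^2\le\mu_i$. By Bernstein's inequality, the quadratic form of the last sum at a fixed unit vector exceeds $\mu_i/8$ in absolute value with probability at most $2e^{-c\mu_i}$.

Take a union bound over a $1/4$-net of the sphere with at most $9^M$ points [15]. For large $C$, the sum has operator norm at most $\mu_i/4$, except with probability $e^{-i}$. On that event $\Sigma_j\succeq M\lambda I$, and so $\gamma_j\le p_{jn}/\lambda_j(\mu_i)$.

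Splitting according to the first $i$ for which this inequality holds,

$$\mathbb E\min\{1,\gamma_j^2\}\le\sum_{i\ge0}e^{1-i}\min\{1,p_{jn}/\lambda_j(\mu_i)\}^2 .$$

Substituting in (10) proves the claim, since $2e<6$. ∎

### B. Known Positions: The Lower Bound of Theorem 2

Place an active PU in every cell, and fix $n\in\Omega$. Let $\mu\ge1$. We always have $\lambda_j(\mu)\ge\sigma^2/\mu$. If $\mu\le K$, at least $\mu$ PUs lie within distance $3\sqrt\mu$ of SU $j$, so also $\lambda_j(\mu)\ge(4\sqrt\mu)^{-\alpha}$.

For every $\lambda>0$, $\int_{\mathbb R^2}\min\{1,p_n(u)/\lambda\}^2du\le C\lambda^{-2/\alpha}$. Averaging over the SU positions therefore gives

$$\mathbb E\,\mathcal E_n(\mu)\le C\,\frac JK\min\{\mu,\ (\mu/\sigma^2)^{2/\alpha},\ K\}.$$

At $\mu=C(M+i)$, this is at most $C(1+i)JV/K$.

Apply Theorem 1(b) conditionally on the positions, noting that its fading law does not depend on them. By Jensen's inequality, the two error probabilities sum to at least $\frac14e^{-CJV/K}$. Their sum is at most $2/N$, so $J\ge c(K/V)\log(N/8)$. The argument for (10) in fact bounds the sum below by twice the expression in (10). This replaces $N/8$ by $N/4$, and $N\ge8$ then gives $J\ge c(K/V)\log N$. ∎

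### C. Coarse Positions: The Lower Bound of Theorem 3

Fix PU positions $z_1,\dots,z_K$, one in each cell, and assign distinct bands to them uniformly at random. Index columns and powers by the PUs. Rescale so that $\sigma=1$; then $\sum_kp_k(u)\le C$.

*Step 1: Reduction to one SU.* Let $\iota$ be the $Q$-valued label of an SU. Given $\iota$, let $f(y)$ be the density of its report conditional on $\Psi$. Let $\bar f=\mathbb E_\Psi f$, and put

$$\chi^2_\iota=\int\frac{\mathrm{Var}_\Psi f(y)}{\bar f(y)}\,dy .$$

Consider the reference law under which $(\iota,y)$ has its true marginal and is independent of $\Psi$. It does not depend on the band assignment. The divergence of one SU's data from this law is at most $\mathbb E\chi^2_\iota$. By Fano's inequality and $N\ge8K$, error probability at most $1/2$ requires

$$J\,\mathbb E\chi_\iota^2\ge\tfrac12\log\tbinom NK-\log2\ge\tfrac16K\log(N/K).\tag{11}$$

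Put $\bar p_k=\mathbb E[p_k(u)\mid\iota]$. Given $\iota$, the density of $u$ is at most $1/(K\,\mathbb P(\iota))$. So (3) gives

$$\sum_k\bar p_k\le C,\qquad\mathbb E\max_k\bar p_k\le CQ/K.$$

By (11), it suffices to prove $\chi_\iota^2\le\Gamma\max_k\bar p_k$. We need $\Gamma=C^M$ for one admissible fading, and $\Gamma=(CM)^{M/2}$ for Rayleigh fading.

Let $f_k$ be the density $f$ with PU $k$ switched off. It does not depend on $\psi_k$, so the Efron–Stein inequality [16] gives

$$\mathrm{Var}_\Psi f\le\sum_k\mathbb E_\Psi(f-f_k)^2.\tag{12}$$

*Step 2: Random signs.* Let the $g_k$ be independent uniform signs. Let $\phi_S$ be the density of $\mathcal N(S,I)$. The noiseless report has mean zero and mean squared norm at most $CM$. Jensen's inequality therefore gives $\bar f\ge C^{-M}\phi_0$.

Put $S=\sum_{l\ne k}x_l\psi_l$ and $h=\sqrt{p_k(u)}\,\psi_k$. Then $f-f_k$ is the average over $(u,g)$, given $\iota$, of

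$$\Delta=\tfrac12\phi_{S+h}+\tfrac12\phi_{S-h}-\phi_S .$$

Let $b=\|h\|^2=Mp_k(u)$ and $t=\langle S,h\rangle$. The identity $\int\phi_S\phi_{S'}/\phi_0=e^{\langle S,S'\rangle}$ gives

$$\int\frac{\Delta^2}{\phi_0}=e^{\|S\|^2}\Big[(\cosh t-1)^2+(e^b-1)\sinh^2t+\cosh b-1\Big]\le b^2e^{2b+3\|S\|^2}.$$

The last step uses $t^2\le b\|S\|^2$ and $2|t|\le b+\|S\|^2$.

For fixed $(u,g)$, the entries of $S$ are independent sums of random signs. By (3), the PUs beyond a constant distance contribute a part $S'_i$ of variance at most $1/24$, so that $\mathbb Ee^{6S_i'^2}\le\sqrt2$. The other PUs contribute a bounded amount. Hence $\mathbb E_\Psi e^{3\|S\|^2}\le C^M$.

Since $b\le CM$, Minkowski's inequality yields

$$\Big(\mathbb E_\Psi\int\frac{(f-f_k)^2}{\phi_0}\Big)^{1/2}\le C^M\bar p_k .$$

With (12), this gives $\chi_\iota^2\le C^M\sum_k\bar p_k^2\le C^M\max_k\bar p_k$.

*Step 3: Rayleigh fading.* Given $u$ and $\Psi$, the report has a centered Gaussian density $\varphi_u$. Its covariance lies between $I$ and $CMI$, so

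$$\varphi_u(y)\le\Phi(y):=(2\pi)^{-M/2}e^{-\|y\|^2/(2CM)}.$$

Lower the power of PU $k$ continuously to zero. Along this path the covariance $\Sigma$ stays at least $I$. The derivative of the log-density with respect to that power is

$$\tfrac12\big[(\psi_k^T\Sigma^{-1}y)^2-\psi_k^T\Sigma^{-1}\psi_k\big],$$

which is at most $M(1+\|y\|^2)/2$ in absolute value. The density itself stays below $(1+Mp_k(u))^{1/2}\varphi_u$. Therefore

$$|f-f_k|\le B(y)\,\mathbb E[p_k(u)\varphi_u(y)\mid\iota],\qquad B(y)=CM^{3/2}(1+\|y\|^2).$$

It follows that $\max_k|f-f_k|\le B\Phi\max_k\bar p_k$ and $\sum_k|f-f_k|\le CBf$. Multiply these two bounds, average over $\Psi$, and apply (12). The factor $\bar f$ cancels, leaving

$$\chi_\iota^2\le C\max_k\bar p_k\int B^2\Phi\ \le\ (CM)^{M/2}\max_k\bar p_k .\qquad∎$$

## VI. Conclusions

We showed that the quadratic user count known for equal received powers does not govern a planar network with path loss and known SU positions. When such a network is interference-limited and $M\le K$, small groups of close-by SUs recover the occupancy from an optimal total of $\Theta(K\log N)$ measurements. Without positions, the count is quadratic in $K$ for fixed hardware, but decreases exponentially with the number of branches.

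Our constants are not optimized, and the matching lower bounds are worst-case over the admissible fading laws. The exact exponential rate in Theorem 3 remains open, as does the gap between $e^{-cM}$ and $(CM)^{-M/2}$ under pure Rayleigh fading.
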